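# Triangle-Sketch: A Worst-Case Optimal Linear Sketch for Sum-Product Norms, with an Application to Cascaded Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a normed space. The Rademacher-sketch of Verbin and Zhang compresses $x_1,\dots,x_n\in X$ into a few random linear combinations, called cells, and estimates $\sum_i\|x_i\|_X$ within a constant factor by adding the norms of the cells. The number of cells is polynomial in $\log n$ and in the Rademacher dimension $\alpha$ of $X$. We ask what changes if norms may also be subtracted. We show that for two cells with Cauchy coefficients, the expected gap in the triangle inequality is exactly $\frac{4\ln 2}{\pi}\sum_i\|x_i\|_X$, in every normed space. Averaging these gaps gives a $(1+\epsilon)$-approximation from $O(\epsilon^{-2}\log\min\{n,\alpha\})$ cells. When $\min\{n,\alpha\}$ exceeds a fixed power of $2/\epsilon$, this is optimal in the worst case over $X$, among all linear sketches and all decoders. In particular, estimating the sum of the $\ell_\infty$ norms of the rows of an $n\times d$ matrix takes $\Theta(\epsilon^{-2}d\log\log d)$ linear measurements when $n\ge\ln d\ge(2/\epsilon)^{C}$, for a universal constant $C$. A variant with $O(\epsilon^{-2}\log n)$ cells handles every symmetric subadditive length function on an abelian group.

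## 1 Introduction

**Sketches of sum-product norms.** For a real normed space $X$, the space $\ell_1^n\otimes X$ is $X^n$ with the norm $\|x\|_{1,X}=\sum_{i=1}^n\|x_i\|_X$. A general way to compress $x$ is to keep $m$ random linear combinations of $x_1,\dots,x_n$. Each is an element of $X$, and we call it a *cell*. Cells are easy to update in a stream, and they can be formed without knowing the norm of $X$.

Verbin and Zhang [18] construct cells whose norms add up to $\Theta(\|x\|_{1,X})$ with good probability. They use $\max\{\alpha,\log n\}^{O(1)}$ cells, where $\alpha$ measures how well random signs cancel in $X$. A polynomial cost is unavoidable for this way of reading the cells. Li, Woodruff and Yasuda [15] showed that for $X=\ell_1^n$, adding the norms of $m$ cells incurs distortion $\Omega(\log n/\log m)$.

Decoders that isolate individual coordinates can use fewer cells [2, 3, 1]. The best general $(1+\epsilon)$-approximation that we know of is the precision sampling of Andoni, Krauthgamer and Onak [3], whose hash tables have $O(\epsilon^{-3}\log n)$ cells each. That paper also gives a lower bound for its sampling model, smaller by a factor of $1/\epsilon$. The bound does not apply to other linear sketches.

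The Rademacher-sketch removes noise by putting signs inside the norms. We ask what can be gained by putting signs *outside* them, so that the estimate is a fixed linear combination of norms with some negative coefficients. It turns out that this small change gives a sketch that no linear sketch, with any decoder, can beat by more than a constant factor in the worst case.

### 1.1 Our results

We say that $F$ is a *$(1+\epsilon)$-approximation* of $M$ if $M/(1+\epsilon)\le F\le(1+\epsilon)M$. We count cells and real measurements, and do not charge for storing random choices. The following definition is from [18]. In it, $c>0$ is a fixed universal constant.

**Definition 1.** *Let $\alpha\ge2$. A normed space $X$ has* Rademacher dimension $\alpha$ *if, for all $k,t$ and all $v_1,\dots,v_k\in X$ of norm at most $t$, independent uniform signs $\varepsilon_i$ satisfy*
$$\Pr\Big[\big\|\textstyle\sum_i\varepsilon_iv_i\big\|_X\le\alpha\sqrt k\,t\Big]\ge1-\alpha^{-c}.$$
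*The value $\alpha=\infty$ is allowed for every space.*

The *triangle gap* of $z,z'\in X$ is
$$G(z,z')=\|z\|_X+\|z'\|_X-\|z+z'\|_X .$$
Our estimate is a multiple of the average gap between cells.

**Theorem 1.** *Let $X$ have Rademacher dimension $\alpha\in[2,\infty]$, let $n,m\ge2$, and put $\lambda=\min\{n,\alpha\}$. For $x\in\ell_1^n\otimes X$ and $a=1,\dots,m$, let $Z_a=\sum_i\zeta_{a,i}x_i$, where the $\zeta_{a,i}$ are independent standard Cauchy variables. Define*
$$F=\frac{\pi}{4\ln2}\binom m2^{-1}\sum_{a<b}G(Z_a,Z_b).$$
*Then*

- $\mathbf E[F]=\|x\|_{1,X}$;
- $\mathbf E\big|F-\|x\|_{1,X}\big|\le O\big(\sqrt{(\log\lambda)/m}\,\big)\cdot\|x\|_{1,X}$.

*Hence for $0<\epsilon\le1$, $O(\epsilon^{-2}\log\lambda)$ cells give a $(1+\epsilon)$-approximation with probability $0.99$.*

**Remarks:**

1. The cells are those of Indyk's Cauchy sketch [11]. The contribution is the estimator and its analysis. Its normalizing constant depends neither on $X$ nor on $n$.
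2. Compared with [18], the dependence on $\alpha$ falls from polynomial to logarithmic, the dependence on $n$ disappears when $\alpha$ is finite, and the approximation factor becomes $1+\epsilon$. In exchange, $F$ is not a norm of the sketch, so we do not obtain an embedding.
3. Compared with [3], we save a factor of $1/\epsilon$ and replace $\log n$ by $\log\min\{n,\alpha\}$. For constant $\epsilon$, the bound $O(\log n)$ is already within reach of the methods of [3, 1].

One might hope to remove the logarithm by using the structure of $X$. For subspaces of $\ell_1$ this is possible [11]. In general it is not. A *linear sketch with $r$ measurements* consists of a random linear map $S:X^n\to\mathbb R^r$, drawn independently of $x$, and an arbitrary decoder that sees $S$ and $Sx$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\epsilon>0$, and suppose that $\lambda=\min\{n,\ln d\}\ge(\epsilon+1/\epsilon)^C$. A linear sketch that gives a $(1+\epsilon)$-approximation of the norm of each $x\in\ell_1^n\otimes\ell_\infty^d$ with probability at least $2/3$ must use $\Omega(\epsilon^{-2}d\log\lambda)$ measurements.*

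Here $\epsilon$ may be large, so the logarithm is needed for every constant approximation factor. A cell of $\ell_\infty^d$ consists of $d$ measurements, and in Section 2 we deduce that Theorem 1 is tight in $n$, $\alpha$ and $\epsilon$ together.

Finally, the method does not need scalar multiplication. A *length function* on an abelian group $\Gamma$ is a map $f:\Gamma\to[0,\infty)$ with $f(0)=0$, $f(-z)=f(z)$ and $f(z+z')\le f(z)+f(z')$. Examples include norms, concave nondecreasing functions of norms that vanish at $0$, word lengths, and the rank of a matrix over any field.

**Theorem 3.** *For $n\ge2$ and $0<\epsilon\le1$ there is a random matrix $S$ of nonnegative integers, with $n$ columns and $O(\epsilon^{-2}\log n)$ rows, such that the following holds. For every abelian group $\Gamma$, length function $f$ on $\Gamma$, and $x\in\Gamma^n$, one can compute from $Sx$ a $(1+\epsilon)$-approximation of $\sum_if(x_i)$ with probability $0.99$.*

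The closest results are those of Wang [19] and of Pettie and Wang [16]. They use a comparable number of cells for functions built from Lévy–Khintchine representations. The hypotheses are incomparable: such a representation exists for $z^2$, which is not subadditive, but does not exist for a general norm.

## 2 Cascaded Norms

### 2.1 Introduction to Cascaded Norms

A *cascaded norm* of an $n\times d$ matrix applies one norm to each row and a second norm to the $n$ results. Cormode and Muthukrishnan [8] introduced such aggregates to data streams. Jayram and Woodruff [12] and Andoni, Krauthgamer and Onak [3] obtained bounds for cascaded $\ell_p$ norms that are tight up to factors polynomial in $1/\epsilon$ and $\log(nd)$.

We consider the norm of $\ell_1^n\otimes\ell_\infty^d$,
$$\|x\|_{1,\infty}=\sum_{i=1}^n\max_{1\le a\le d}|x_{i,a}| .$$
If the columns are $d$ signals, this is the area under the upper envelope of their absolute values. It is also known as the max-dominance norm [7]. A single row already needs $\Omega(d)$ measurements for a constant approximation. The bounds above do not say whether many rows cost more than one.

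### 2.2 Applying our Results to Cascaded Norms

**Lemma 1.** *There is a universal constant $C_0$ such that $\ell_\infty^d$ has Rademacher dimension $\alpha$ for every $\alpha\ge C_0\sqrt{\ln 2d}$.*

*Proof.* By Hoeffding's inequality and a union bound over coordinates, the event in Definition 1 fails with probability at most $2de^{-\alpha^2/2}$. For large $C_0$ this is at most $e^{-\alpha^2/4}\le\alpha^{-c}$. ∎

**Theorem 4.** *Let $0<\epsilon\le1$, and let $C$ be a sufficiently large universal constant.*

- *If $\min\{n,\ln d\}\ge(2/\epsilon)^C$, then the least number of linear measurements that give a $(1+\epsilon)$-approximation of $\|x\|_{1,\infty}$ with probability $2/3$ is $\Theta(\epsilon^{-2}d\log\min\{n,\ln d\})$.*
- *If $\min\{n,\alpha\}\ge(2/\epsilon)^C$, then there is a space $X$ of Rademacher dimension $\alpha$ for which every random linear map $\ell_1^n\otimes X\to X^m$ that allows such an approximation has $m=\Omega(\epsilon^{-2}\log\min\{n,\alpha\})$.*

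*Proof.* Note that $\epsilon+1/\epsilon\le2/\epsilon$. The first item follows from Theorem 1, Lemma 1 and Theorem 2. For the second, let $\lambda=\min\{n,\alpha\}$ and take $X=\ell_\infty^d$ with $d=\lceil e^\lambda\rceil$. Since $\lambda$ is large, Lemma 1 shows that $X$ has Rademacher dimension $\alpha$. A linear map into $X^m$ makes $md$ measurements, so Theorem 2 applies. ∎

The upper bound treats the $d$ signals separately. If each is summarized by $O(\epsilon^{-2}\log\log d)$ numbers using a common Cauchy matrix, then the area under their envelope can be estimated from the summaries, however long the signals are.

We do not determine the worst case in terms of $d=\dim X$ alone. Repeating the proof of Lemma 1 in an Auerbach basis gives $\alpha=d^{O(1)}$ for every $X$ with $d\ge2$. For constant $\epsilon$ and unbounded $n$, the worst-case number of measurements therefore lies between $\Omega(d\log\log d)$ and $O(d\log d)$.

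## 3 The Sketch

The sketch for normed spaces is fully specified in Theorem 1. Here we explain why it works, and construct the variant for Theorem 3.

The norm of a single cell can be far from $\|x\|_{1,X}$. If $X=\ell_1^n$ and $x_i=e_i/n$, then $\|x\|_{1,X}=1$, while a cell typically has norm about $\frac2\pi\ln n$. But for independent cells $Z,Z'$, the sum $Z+Z'$ has the law of $2Z$. So this excess appears equally in $\|Z\|+\|Z'\|$ and in $\|Z+Z'\|$, and it cancels. If $\mathbf E\|Z\|$ were finite, the expected gap would be zero. It is infinite, and what survives the cancellation depends only on the far tail of $\|Z\|$. In that tail a single term $\zeta_ix_i$ dominates, so the geometry of $X$ plays no role.

**The sketch for groups.** Fix $m\ge2$, let $\ell=\lceil\log_2(nm)\rceil$, and put $p_k=2^{-k}$. For each level $k=0,\dots,\ell$ and each $a=1,\dots,m$, store
$$Z_{k,a}=\sum_iP_{k,a,i}\,x_i,$$
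where the $P_{k,a,i}$ are independent Poisson variables of mean $p_k$. Given a length function $f$, write $G_f(z,z')=f(z)+f(z')-f(z+z')$. The estimate is
$$F_f=\frac1m\sum_af(Z_{0,a})+\sum_{k=1}^{\ell}\frac{U_k}{2p_k},\qquad U_k=\binom m2^{-1}\sum_{a<b}G_f(Z_{k,a},Z_{k,b}).$$

**Remarks:** The gap $G(z,z')$ is twice the Gromov product of $z$ and $-z'$ at the origin. Averages of the same form occur as energy statistics [17]. Poisson cells at geometrically spaced rates are used in [19], where they are decoded by Fourier analysis. The sum defining $F_f$ telescopes in expectation, as in antithetic multilevel Monte Carlo [9].

## 4 Analysis

We omit the subscript $X$ from norms. In the upper bounds, let $w_i=\|x_i\|$ (or $w_i=f(x_i)$). The case where all $w_i$ vanish is trivial, so we rescale and assume $\sum_iw_i=1$.

Every length function satisfies
$$0\le G_f(z,z')\le2\min\{f(z),f(z')\},\tag{1}$$
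because $f(z)\le f(z+z')+f(z')$, and symmetrically.

We use two standard tools. First, independent square-integrable random vectors $Y_i$ satisfy
$$\mathbf{Var}\big\|\textstyle\sum_iY_i\big\|\le\sum_i\mathbf E\|Y_i\|^2.\tag{2}$$
This is the Efron–Stein inequality [5], since deleting $Y_i$ changes the norm by at most $\|Y_i\|$. The second tool is Hoeffding's variance bound for averages over pairs [10].

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be i.i.d., with $m\ge2$. Let $K$ be a symmetric function with $0\le K\le R$, and put $g(z)=\mathbf EK(z,Z_1)$. Then*
$$\mathbf{Var}\Big[\binom m2^{-1}\sum_{a<b}K(Z_a,Z_b)\Big]\le\frac4m\,\mathbf E\,g(Z_1)^2+\frac{4R}{m^2}\,\mathbf EK(Z_1,Z_2).$$

*Proof.* Disjoint pairs give independent terms. Each pair shares exactly one index with $2(m-2)$ other pairs, and each such covariance is $\mathbf{Var}\,g(Z_1)$. So the variance equals $\binom m2^{-1}(\mathbf{Var}\,K+2(m-2)\mathbf{Var}\,g)$. Now use $\mathbf EK^2\le R\,\mathbf EK$. ∎

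Theorem 1 is proved in the next two subsections. There $Z=\sum_i\zeta_ix_i$ is one cell, $Z'$ is an independent copy, and
$$T(s)=\Pr[\|Z\|>s],\qquad r_i=|\zeta_i|w_i .$$
For $w_i>0$, the density of $r_i$ at $y>0$ is $\frac2\pi\frac{w_i}{w_i^2+y^2}\le\frac{2w_i}{\pi y^2}$. Hence every function $\omega\ge0$ with $\omega(0)=0$ satisfies
$$\mathbf E\sum_i\omega(r_i)\le\frac2\pi\int_0^\infty\omega(y)\,\frac{dy}{y^2}.\tag{3}$$

### 4.1 No bias

**Lemma 3.** $\mathbf E\,G(Z,Z')=\frac{4\ln2}{\pi}$.

*Proof.* We first check that $sT(s)\to2/\pi$ as $s\to\infty$. This is a classical property of stable vectors (see [13, Ch. 5]), and it is elementary for finite sums. Let $r^*=\max_ir_i$. Since $\Pr[r_i>s]=\frac2\pi\arctan(w_i/s)$, we have $s\Pr[r^*>s]\to2/\pi$. Outside an event of probability $O(s^{-4/3})$, at most one $r_i$ exceeds $s^{2/3}$, and then $\big|\|Z\|-r^*\big|\le ns^{2/3}=o(s)$. The limit follows.

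For $R>0$ let $f_R(z)=\min\{\|z\|,R\}$, which is a bounded length function. Since $Z+Z'$ has the law of $2Z$,
$$\mathbf E\,G_{f_R}(Z,Z')=2\,\mathbf E\min\{\|Z\|,R\}-2\,\mathbf E\min\{\|Z\|,R/2\}=2\int_{R/2}^RT(s)\,ds .$$
The right side tends to $\frac4\pi\ln2$ as $R\to\infty$.

Also $G_{f_R}\to G$ pointwise. By (1), $G_{f_R}(Z,Z')$ is dominated by $2\min\{\|Z\|,\|Z'\|\}$, whose mean $2\int_0^\infty T(s)^2\,ds$ is finite. Dominated convergence finishes the proof. ∎

This proves the first item of Theorem 1.

### 4.2 No large deviation

The next lemma shows that the $1/s$ decay of $T$ begins by $s=O(\log\lambda)$. It is the only place where the Rademacher dimension is used. It is a quantitative form of the classical relation between Rademacher type and stable type (see [13, Ch. 9]).

**Lemma 4.** *There is $A\ge1$ with $A=O(\log\lambda)$ such that $T(s)\le4/s$ for all $s\ge A$.*

*Proof.* For an interval $I$, let $Y_I=\sum_{i:\,r_i\in I}\zeta_ix_i$. Put $u=\lambda^{-2}$. We claim that $\mathbf E\|Y_{(0,u]}\|=O(1)$. If $\lambda=n$, this holds because $\|Y_{(0,u]}\|\le nu\le1$.

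Suppose that $\lambda=\alpha$. Let $V$ be the norm of a randomly signed sum of $k$ vectors of norm at most $t$. By (2), $\mathbf{Var}\,V\le kt^2$. By Definition 1, $V\le\alpha\sqrt k\,t$ with probability at least $1-2^{-c}$. Chebyshev's inequality then gives $\mathbf EV=O(\alpha\sqrt k\,t)$.

Given the $r_i$, the signs of the $\zeta_i$ are independent and uniform. By (3), the expected number of $r_i$ in $(t/2,t]$ is at most $1/t$. Jensen's inequality therefore gives $\mathbf E\|Y_{(t/2,t]}\|=O(\alpha\sqrt t)$. Summing over $t=u,u/2,u/4,\dots$ gives $O(\alpha\sqrt u)=O(1)$, as claimed.

Now let $s\ge1$. By the claim, the triangle inequality and (3),
$$\mathbf E\|Y_{(0,s]}\|\le O(1)+\frac2\pi\int_u^s\frac{dy}y\le O(1)+\ln(s\lambda^2).$$
Choose $A=O(\log\lambda)$ so that this is at most $s/2$ for all $s\ge A$. By (2) and (3), $\mathbf{Var}\|Y_{(0,s]}\|\le2s/\pi$. Again by (3), $Z\ne Y_{(0,s]}$ with probability at most $2/(\pi s)$. Thus for $s\ge A$,
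$$T(s)\le\frac2{\pi s}+\frac{2s/\pi}{(s/2)^2}=\frac{10}{\pi s}\le\frac4s .\qquad∎$$

The gap is nonnegative, has constant mean, and is rarely much larger than $A$. After truncation, this lets us pay a factor of $A$ in the variance, rather than $A^2$.

*Proof of the second item of Theorem 1.* Let $R=2mA$ and $K=\min\{G,R\}$. Let $U$ and $\bar U$ be the averages of $G$ and of $K$ over all pairs of cells. By (1), $\Pr[G(Z,Z')>2s]\le T(s)^2$, so
$$0\le\mathbf E[U-\bar U]\le2\int_{mA}^\infty T(s)^2\,ds\le\frac{32}{mA}.\tag{4}$$

Let $g(z)=\mathbf EK(z,Z)$ and $\Lambda(z)=\ln\max\{1,\|z\|/A\}$. By (1) and Lemma 4,
$$g(z)\le2\int_0^{\|z\|}T(s)\,ds\le2A+8\Lambda(z).$$
Using this bound twice,
$$g^2\le2Ag+8\Lambda g\le2Ag+16A\Lambda+64\Lambda^2.$$
Lemma 3 gives $\mathbf Eg(Z)=\mathbf EK(Z,Z')\le1$. Lemma 4 gives $\Pr[\Lambda(Z)>y]\le4e^{-y}/A$ for $y\ge0$, so $\mathbf E\Lambda(Z)\le4/A$ and $\mathbf E\Lambda(Z)^2\le8/A$. Therefore $\mathbf Eg(Z)^2=O(A)$, and Lemma 2 yields $\mathbf{Var}\,\bar U=O(A/m)$. Together with (4),
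$$\mathbf E|U-\mathbf EU|\le\sqrt{\mathbf{Var}\,\bar U}+2\,\mathbf E[U-\bar U]=O\big(\sqrt{A/m}\big).$$
This is the second item. For a suitable $m=O(\epsilon^{-2}\log\lambda)$, Markov's inequality gives $|F-1|\le\epsilon/2$ with probability $0.99$. Such an $F$ is a $(1+\epsilon)$-approximation. ∎

### 4.3 Proof for Theorem 2

The hard input is bounded noise in every entry, plus a spike of height $h$ in about $n/h$ rows. The spikes carry a constant fraction of the norm, so the sketch must count them approximately. The argument has two parts.

1. Each entry receives a weight that depends on $S$, and the weights total $r$ apart from a small regularizing term. A spike at an entry of weight at most $1/h$ has the same sketch as a perturbation bounded by $1$. The noise hides such perturbations.
2. Counting the remaining spikes requires $\Omega(\epsilon^{-2}dh)$ entries of weight above $1/h$. This must hold for $\Omega(\log\lambda)$ dyadic values of $h$, and the costs add.

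The weights are regularized $\ell_1$ Lewis weights [14, 6]. The hiding step is a second moment computation, a method used for linear sketches in [4]. Our noise must be bounded, because Gaussian noise would have row maxima of order $\sqrt{\log d}$ and would swamp the spikes.

**Lemma 5.** *For every $S\in\mathbb R^{r\times N}$ and $\theta>0$ there are numbers $\sigma_1,\dots,\sigma_N\ge\theta$ and a matrix $W\in\mathbb R^{N\times N}$ such that*
$$\sum_b(\sigma_b-\theta)\le r,\qquad SW=S,\qquad\|We_b\|_\infty\le\sigma_b\ \text{ for all }b,\qquad\|W\|_{\rm op}\le\sqrt{1+1/\theta}.$$

*Proof.* We may assume that $S\ne0$ and, after deleting dependent rows, that $S$ has full row rank. For $\sigma\in[\theta,1+\theta]^N$ let $\Sigma=\mathrm{diag}(\sigma)$ and
$$\Pi=\Sigma^{-1/2}S^\top(S\Sigma^{-1}S^\top)^{-1}S\,\Sigma^{-1/2}.$$
This is an orthogonal projection of rank at most $r$, and it depends continuously on $\sigma$. Its diagonal entries lie in $[0,1]$. By Brouwer's theorem, some $\sigma$ satisfies $\sigma_b=\theta+\Pi_{bb}$ for all $b$. Taking the trace gives the first property.

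Let $W=\Sigma^{-1/2}\Pi\Sigma^{1/2}$. Then $SW=S$ and $\|W\|_{\rm op}\le\sqrt{(1+\theta)/\theta}$. Finally,
$$|W_{b'b}|\le\sqrt{\sigma_b/\sigma_{b'}}\,\sqrt{\Pi_{b'b'}\Pi_{bb}}\le\sigma_b.\qquad∎$$

We write $\mathrm{TV}$ for total variation distance, and $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. Recall that $H^2$ is jointly convex and subadditive over products, that $\mathrm{TV}\le H$, and that $\mathrm{TV}\le\sqrt{\chi^2}$.

**The noise.** Fix smooth functions $\varphi_0,\varphi_1\ge0$ on $\mathbb R$ with $\int\varphi_0^2=\int\varphi_1^2=1$. We require that $\varphi_0$ is supported in $[-1,1]$, and that $\varphi_1$ is supported in $[-3,3]$ and positive on $[-2,2]$. Let $p_0=\varphi_0^2$ and $p_1=\varphi_1^2$. For $0<\gamma<1$, the noise density is $p=(1-\gamma)p_0+\gamma p_1$.

**Lemma 6.** *Let $v^1,\dots,v^d\in[-1,1]^N$ be the columns of a matrix $V$ with $\|V\|_{\rm op}\le\kappa$, where $\kappa\ge1$. Let $\xi$ have law $P=p^{\otimes N}$, and let $a\in\{1,\dots,d\}$ be uniform and independent of $\xi$. Then*
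$$\mathrm{TV}(\xi+v^a,\ \xi)\le O(\kappa\sqrt\gamma)+e^{O(\kappa^2/\gamma)}\,d^{-1/4}.$$

*Proof.* A shift of $p$ need not be absolutely continuous with respect to $p$, so we first shift only its main component. For $|u|\le1$ let
$$q_u(y)=(1-\gamma)p_0(y-u)+\gamma p_1(y).$$
By joint convexity,
$$H^2\big(p(\cdot-u),q_u\big)\le\gamma\,\|\varphi_1(\cdot-u)-\varphi_1\|_2^2=O(\gamma u^2).$$
Let $Q_a=\bigotimes_bq_{v^a_b}$. Since $\|v^a\|_2\le\kappa$, for each fixed $a$ the law of $\xi+v^a$ is within $O(\kappa\sqrt\gamma)$ of $Q_a$ in total variation. It remains to compare $\bar Q=\frac1d\sum_aQ_a$ with $P$.

Define $D(u,u')=\int(q_u-p)(q_{u'}-p)/p$. Then $1+D(u,u')=\int q_uq_{u'}/p\ge0$. The function $q_u-p$ is supported in $[-2,2]$, where $p=\Omega(\gamma)$. By Taylor's theorem it equals $-(1-\gamma)u\,p_0'+O(u^2)$ uniformly. Hence
$$D(u,u')=Juu'+O(1/\gamma)\cdot\big(u^2|u'|+|u|u'^2\big),\tag{5}$$
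where $J=(1-\gamma)^2\int(p_0')^2/p=O(1/\gamma)$.

Let $a,a'$ be independent and uniform, and put $\Xi=\sum_bD(v^a_b,v^{a'}_b)$. Then
$$1+\chi^2(\bar Q\,\|\,P)=\mathbf E\prod_b\big(1+D(v^a_b,v^{a'}_b)\big)\le\mathbf E\,e^{\Xi}.$$
By (5),
$$|\Xi|\le O(1/\gamma)\Big(|\langle v^a,v^{a'}\rangle|+\sum_b(v^a_b)^2|v^{a'}_b|+\sum_b|v^a_b|(v^{a'}_b)^2\Big).$$
Each of the three terms is at most $\kappa^2$, so $|\Xi|=O(\kappa^2/\gamma)$ always.

On average $|\Xi|$ is much smaller. Every fixed vector $y$ satisfies
$$\mathbf E_{a'}|\langle y,v^{a'}\rangle|\le\|V^\top y\|_2/\sqrt d\le\kappa\|y\|_2/\sqrt d.$$
Take $y=v^a$ for the first term and $y=e_b$ for the second. The third is symmetric to the second. This gives $\mathbf E|\Xi|=O\big(\kappa^3/(\gamma\sqrt d)\big)$. Since $e^\Xi-1\le|\Xi|e^{|\Xi|}$, we conclude that $\chi^2(\bar Q\|P)\le e^{O(\kappa^2/\gamma)}d^{-1/2}$. ∎

*Proof of Theorem 2.* By setting rows to zero, we may replace $n$ with $\lfloor\lambda^{1/8}\rfloor$. We then have $\ln d\ge n^8$ and $n\ge(\epsilon+1/\epsilon)^{C/9}$, and it suffices to prove $r=\Omega(\epsilon^{-2}d\log n)$. Since $\epsilon+1/\epsilon\ge2$, taking $C$ large makes $n$ exceed any fixed polynomial in $\epsilon$ and $1/\epsilon$. We use this freely below.

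*The inputs.* Put $\gamma=n^{-5}$. Let $\mathcal H$ be the set of powers of two in $[n^{1/4},n^{1/2}]$, so that $|\mathcal H|=\Omega(\log n)$. For $h\in\mathcal H$ define
$$\rho_0=1/h,\qquad\rho_1=(1+14\epsilon)^2/h\le1/2 .$$
For $j\in\{0,1\}$, a sample $x$ from $\mathcal D_{h,j}$ is generated as follows. Start with an $n\times d$ matrix $\xi$ of independent entries of density $p$. Then, independently in each row and with probability $\rho_j$, add $h$ to one uniformly chosen entry. For a fixed matrix $S$, let $\delta_h(S)$ be the total variation distance between the laws of $Sx$ under $\mathcal D_{h,0}$ and $\mathcal D_{h,1}$.

*A correct sketch separates the inputs.* Let $\mu\le3$ be the expected norm of a row without a spike, and write the expected norm of a row with a spike as $\mu+\eta h$. The latter is at least $h-3$, so $\eta\ge1/2$. Under $\mathcal D_{h,j}$, a row has expected norm $M_j=\mu+\eta h\rho_j\ge1/2$. Since $\eta/(\mu+\eta)\ge1/7$,
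$$\frac{M_1}{M_0}\ge1+\frac{(1+14\epsilon)^2-1}7\ge(1+2\epsilon)^2.$$

The row norms are independent and at most $2h$, so each has variance at most $2hM_j$. By Chebyshev's inequality, $\|x\|_{1,\infty}=(1\pm n^{-1/8})\,nM_j$ except with probability $4n^{-1/4}\le0.01$. Moreover,
$$(1+2\epsilon)^2(1-n^{-1/8})>(1+\epsilon)^2(1+n^{-1/8}).$$
So comparing the decoder's output with a fixed threshold identifies $j$ with probability at least $2/3-0.01$, for each $j$. Therefore
$$\mathbf E_S\,\delta_h(S)\ge0.3\qquad\text{for every }h\in\mathcal H.\tag{6}$$

*Exposed entries.* Now fix $S$, and apply Lemma 5 with $N=nd$ and $\theta=1/n$. Call an entry $b$ *exposed* at height $h$ if $\sigma_b>1/h$, and let $E_h$ be the number of such entries. An exposed entry has $\sigma_b-\theta>1/(2h)$. Summing a geometric series for each $b$ gives
$$\sum_{h\in\mathcal H}\frac{E_h}h\le\sum_b4(\sigma_b-\theta)\le4r.\tag{7}$$

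*Unexposed spikes are hidden.* Fix $h$ and $j$, and let $x'$ be $x$ with all spikes at unexposed entries removed. We claim that $\mathrm{TV}(Sx,Sx')\le0.01$.

Remove these spikes one row at a time. In the step for row $i$, define
$$v^a=\begin{cases}h\,We_{(i,a)}&\text{if }(i,a)\text{ is unexposed},\\0&\text{otherwise}.\end{cases}$$
By Lemma 5, $v^a\in[-1,1]^N$, and $Sv^a=hSe_{(i,a)}$ whenever $(i,a)$ is unexposed. The matrix with columns $v^a$ has operator norm at most $h\sqrt{n+1}\le2n$.

Condition on the spikes currently present in the other rows, and let $y$ be their total contribution to the sketch. Write $\mathcal L$ for the law of a random vector. The step changes the law of the sketch by the signed measure
$$\frac{\rho_j}d\sum_{a=1}^d\Big(\mathcal L\big(S(\xi+v^a)+y\big)-\mathcal L\big(S\xi+y\big)\Big),$$
in which the exposed entries contribute zero. Applying a fixed map cannot increase total variation. So by Lemma 6 with $\kappa=2n$, the step costs at most
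$$O(n^{-3/2})+e^{O(n^7)}d^{-1/4}=O(n^{-3/2}).$$
Adding over the $n$ rows proves the claim.

*Counting exposed spikes.* Let $\beta_i$ be the fraction of entries in row $i$ that are exposed. Row $i$ of $x'$ has a spike with probability $\rho_j\beta_i$, independently of the other rows. Given which rows have spikes, the law of $x'$ does not depend on $j$.

For Bernoulli laws with means $s,t\le1/2$ we have $H^2\le2(\sqrt s-\sqrt t)^2$. So the squared Hellinger distance between the two laws of $x'$ is at most
$$2(\sqrt{\rho_1}-\sqrt{\rho_0})^2\sum_i\beta_i=\frac{392\,\epsilon^2E_h}{hd}.$$
It follows that $\delta_h(S)\le0.02+20\epsilon\sqrt{E_h/(hd)}$. By (7), every $S$ satisfies
$$\sum_{h\in\mathcal H}\max\{\delta_h(S)-0.02,\,0\}^2\le\frac{1600\,\epsilon^2r}d .$$
Take expectations over $S$. By (6) and Jensen's inequality, the left side has mean at least $(0.28)^2|\mathcal H|$. Hence $r=\Omega(\epsilon^{-2}d\log n)$. ∎

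### 4.4 Proof for Theorem 3

We show that the estimate from Section 3 satisfies $\mathbf E|F_f-1|=O(1/\sqrt m)$. Let $Z^{(p)}=\sum_iP_ix_i$, where the $P_i$ are independent Poisson variables of mean $p$. Put
$$\phi(p)=\mathbf Ef(Z^{(p)}),\qquad B_p=\sum_iP_iw_i.$$
By subadditivity $f(Z^{(p)})\le B_p$, so $\phi(p)\le p$. Considering only the outcomes with $\sum_iP_i=1$ gives $\phi(p)\ge pe^{-np}$.

*The mean.* The sum of two independent copies of $Z^{(p)}$ has the law of $Z^{(2p)}$. Therefore
$$\frac{\mathbf EU_k}{2p_k}=\frac{\phi(p_k)}{p_k}-\frac{\phi(p_{k-1})}{p_{k-1}} .$$
These numbers are nonnegative and their sum is at most $1$. The sum telescopes, and $\mathbf EF_f=\phi(p_\ell)/p_\ell\in[1-1/m,\,1]$.

*The variance after truncation.* On level $k\ge1$, replace $G_f$ by $\min\{G_f,2mp_k\}$. Call the resulting average $\bar U_k$ and the resulting estimate $\bar F$. By (1), the function $g$ of Lemma 2 is at most $2\phi(p_k)\le2p_k$, so $\mathbf Eg^2\le2p_k\,\mathbf EU_k$. Lemma 2 gives $\mathbf{Var}\,\bar U_k\le16p_k\,\mathbf EU_k/m$, that is,
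$$\mathbf{Var}\Big[\frac{\bar U_k}{2p_k}\Big]\le\frac8m\cdot\frac{\mathbf EU_k}{2p_k}.$$
The level-$0$ term has variance at most $\mathbf EB_1^2/m\le2/m$. The levels are independent, so $\mathbf{Var}\,\bar F\le10/m$.

*The truncation error.* Let $\psi(s)=\sum_i\min\{1,w_i^2/s^2\}$, so that $\int_0^\infty\psi(s)\,ds=2$. Let $s\ge2p$. Apply a union bound to the indices with $w_i>s$, and Chebyshev's inequality to the sum over the remaining indices. This gives
$$\Pr[B_p>s]\le p\,|\{i:w_i>s\}|+\frac{p\sum_{i:\,w_i\le s}w_i^2}{(s/2)^2}\le4p\,\psi(s).$$
Markov's inequality also gives $\Pr[B_p>s]\le p/s$. Multiplying the two bounds and using (1),
$$\mathbf E[F_f-\bar F]\le\sum_{k=1}^\ell\frac1{p_k}\int_{mp_k}^\infty\Pr[B_{p_k}>s]^2\,ds\le4\int_0^\infty\frac{\psi(s)}s\sum_{k:\,p_k\le s/m}p_k\;ds\le\frac{16}m .$$

Since $F_f\ge\bar F$, the three estimates give $\mathbf E|F_f-1|\le\sqrt{10/m}+33/m$. By Markov's inequality, a suitable $m=O(\epsilon^{-2})$ yields a $(1+\epsilon)$-approximation with probability $0.99$. If $m\le n$, the sketch has $m(\ell+1)=O(\epsilon^{-2}\log n)$ cells. If $m>n$, we take $S$ to be the identity matrix. ∎

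## References

1. A. Andoni. High frequency moments via max-stability. In *ICASSP*, 2017.
2. A. Andoni, K. Do Ba, P. Indyk, and D. P. Woodruff. Efficient sketches for earth-mover distance, with applications. In *FOCS*, 2009.
3. A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011. arXiv:1011.1263.
4. A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. In *ICALP*, 2013.
5. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.
7. G. Cormode and S. Muthukrishnan. Estimating dominance norms of multiple data streams. In *ESA*, 2003.
8. G. Cormode and S. Muthukrishnan. Space efficient mining of multigraph streams. In *PODS*, 2005.
9. M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.
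10. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.
11. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53:307–323, 2006.
12. T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.
13. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
14. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.
15. Y. Li, D. P. Woodruff, and T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. In *COLT*, 2021. arXiv:2104.12946.
16. S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.
17. G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143:1249–1272, 2013.
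18. E. Verbin and Q. Zhang. Rademacher-sketch: a dimensionality-reducing embedding for sum-product norms, with an application to earth-mover distance. In *ICALP*, 2012.
19. D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
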